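# Competing with the best learning rate for Hedge

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of the Hedge algorithm on a given loss sequence can change by orders of magnitude with its learning rate. De Rooij, van Erven, Grünwald and Koolen (2014) asked for a universal Hedge algorithm, whose regret is always comparable to the actual regret $R_T(\eta)$ of the best rate $\eta$ in hindsight. The strongest result we know of loses a factor logarithmic in both the number of experts $K$ and $1/\eta$, and covers no finite rate above 1. We give an algorithm with regret at most
$$(1+\epsilon)R_T(\eta)+O_\epsilon\!\left(\tfrac{\ln K}{\eta}+\ln\ln(eK)+\ln\ln(e+\eta)\right)$$
for all sequences and all rates simultaneously. We also show that none of the three additive terms can be dropped, whatever constant replaces $1+\epsilon$. In particular, a purely multiplicative guarantee is impossible. A further bound uses the derandomized dual function, which Sharma and Suggala used to tune bandit algorithms from offline data. Our method also tunes the noise scale of Follow the Perturbed Leader over any finite action set.

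## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making, and Hedge [FS97] is its standard algorithm. Hedge has one hyperparameter, the learning rate $\eta$. The choice $\eta\asymp\sqrt{\ln K/T}$ is optimal in the worst case, but it can be poor on the sequence at hand. Suppose there are two experts, one always right and the other always wrong. The worst-case rate has regret of order $\sqrt T$, while $\eta=\infty$ (Follow the Leader) has regret $1/2$. If the lead keeps changing hands, Follow the Leader has linear regret. On other sequences an intermediate rate beats both [KEG14].

Most adaptive methods choose $\eta$ to minimize an upper bound on the regret, which may be far above the regret itself. De Rooij et al. [REGK14] showed how to stay within a constant factor of the actual regret for the single rate $\eta=\infty$, while remaining safe in the worst case. They raised the following question: *can one algorithm be competitive with the actual regret of every fixed learning rate?*

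Koolen, van Erven and Grünwald [KEG14] gave a partial answer. Their LLR algorithm is within a factor of order $\ln K\cdot\ln^{1+\epsilon}(1/\eta)$ of every rate $\eta$ between a data-dependent lower endpoint and 1. This leaves open whether the logarithmic factors are needed, and what can be done outside that range. We resolve both points.

Our piece-counting bound (Theorem 6.2) follows Sharma and Suggala [SS25], who learn the hyperparameters of stochastic bandit algorithms from offline tasks. They fix all random coins, so that the loss becomes a piecewise constant function of the hyperparameter, and they pay for the logarithm of the number of pieces.

A similar view applies to Hedge, which is an average of perturbed leaders. Once the perturbation is fixed, each learning rate is a deterministic algorithm. Its regret splits into nonnegative charges and a term that is Lipschitz in $1/\eta$. Tuning then becomes an experts problem on a half-line with a cost for moving. The critical points between pieces also explain the lower bound for large rates, because an adversary can place them by binary search.

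Our contributions are as follows.

- We show that no algorithm is within a constant factor of the best rate, even with an additive $o(\sqrt T)$. We identify three additive terms that are needed (Section 4).
- We give a general tuner with leading factor $1+\epsilon$. For any perturbed-leader family, its overhead is the size of the perturbation plus the logarithm of a number of pieces (Sections 5 and 6).
- For Hedge, we match the three lower bounds. This replaces the factor $\ln K\cdot\ln^{1+\epsilon}(1/\eta)$ by a constant and covers all rates above 1 (Section 7).
- We obtain a similar guarantee for uniform, exponential and Gaussian perturbations in online linear optimization (Section 8).

## 2 Related Work

**Adaptive learning rates.** Second-order tunings [CMS07], AdaHedge [REGK14] and Squint [KE15] have data-dependent regret bounds. These are not comparisons with the actual regret of a fixed rate. FlipFlop [REGK14] and SMART [BBY24] make such a comparison for $\eta=\infty$. The closest work is LLR [KEG14], which cycles through a grid of rates and gives each one a budget. Its overhead reflects the number of rates that share the total budget. From [REGK14, KEG14] we take the use of the cumulative mixability gap as a monotone proxy for regret, and from [KEG14] the grid spacing $1+\Theta(1/\ln K)$.

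**Combining algorithms.** Running a standard experts algorithm over a grid of rates adds a term of order at least $\sqrt T$ to the bound, which erases the benefit of a good rate. The overhead can be made constant for one benchmark chosen in advance [EKMW08, SNL14]. Even-Dar et al. [EKMW08] also prove a trade-off between regret to the best expert and regret to the average. The threshold adversary in Appendix A follows their idea.

**Movement costs.** Blum and Burch [BB00] combine online algorithms under switching costs, with overhead proportional to the diameter times the logarithm of their number. Exponential weights on a tree appear in chaining [GG15], bandits [KLM17, MMRZ22] and metrical task systems [CL19]. Our tuner uses this known device. We choose its temperatures so that the diameter and the logarithm are added instead of multiplied.

**Data-driven algorithm design.** Piecewise constant dependence on a parameter is central to [GR17]. Expected piece counts for fixed randomness are used in [BDW18, SS25]. Our Definition 1 and the count in Theorem 6.2 adapt those of [SS25], which does not study the experts problem. Binary search on a critical point is a known obstacle to tuning across a sequence of instances [GR17, CK17]. We realize it inside a single run of Hedge, against a learner that may play arbitrary weights.

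## 3 Preliminaries

There are $K\ge2$ experts. In round $t$ the learner chooses a probability vector $w_t$, observes $\ell_t\in[0,1]^K$ and loses $\langle w_t,\ell_t\rangle$. Write $L_t=\sum_{i\le t}\ell_i$ and $L_t^*=\min_kL_{t,k}$. The regret is
$$R_T=\sum_{t\le T}\langle w_t,\ell_t\rangle-L_T^*.$$
The expected weights of a randomized learner define a deterministic learner. Our lower bounds therefore also apply to expected regret.

Hedge with rate $\eta$ plays $w^\eta(L_{t-1})$, where $w_k^\eta(L)\propto e^{-\eta L_k}$. For $\eta=\infty$ it plays uniformly on the leaders. Its regret is denoted $R_T(\eta)$.

For finite $\eta$, let $M^\eta(L)=-\frac1\eta\ln\big(\frac1K\sum_ke^{-\eta L_k}\big)$. The *mixability gap* is
$$\delta_t(\eta)=\langle w^\eta(L_{t-1}),\ell_t\rangle-M^\eta(L_t)+M^\eta(L_{t-1}).$$
Summing over rounds gives
$$R_T(\eta)=\sum_{t\le T}\delta_t(\eta)+M^\eta(L_T)-L_T^*.\tag{1}$$
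Taylor's formula for $\sigma\mapsto M^\eta(L_{t-1}+\sigma\ell_t)$ gives
$$\delta_t(\eta)=\eta\int_0^1(1-\sigma)\operatorname{Var}_{k\sim w^\eta(L_{t-1}+\sigma\ell_t)}(\ell_{t,k})\,d\sigma.\tag{2}$$

## 4 Impossibility of purely multiplicative tuning

There are two separate obstacles. The first comes from small rates and is present already for two experts.

**Theorem 4.1.** *Let $K\ge2$, $\alpha\ge1$, $n\in\mathbb N$ and $Y=\lceil9\alpha n\rceil$. Let $T\ge2Y^2$ and $0<\eta\le\ln K/(16\alpha Y)$. For every learner there is a sequence of $\{0,1\}$-valued losses on which*
$$R_T\ge\alpha\min\{R_T(\eta),R_T(\infty)\}+n/8.$$

A factor $\alpha$ against all rates thus requires an additive term $\Omega(\sqrt T/\alpha)$ for large $T$. The second obstacle comes from large rates, where $\ln K/\eta$ is negligible.

**Theorem 4.2.** *Let $1<\kappa<K-1$, $n\in\mathbb N$ and $T\ge3n^2$. Put*
$$\rho=\frac{\ln\kappa}{\ln(K-1)},\qquad\gamma=\frac{1+\rho}{1-\rho},\qquad\eta_0=16n^2\ln K.$$
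*For every learner there are a loss sequence and a rate $\eta\in[\eta_0,\eta_0\gamma^{2^n}]$ with*
$$R_T\ge n/16\qquad\text{and}\qquad R_T(\eta)\le n/\kappa+1.$$

For example, take $K\ge3$ and $\kappa=K/2$. Every learner can then be forced to regret $\Omega(\min\{K,\sqrt T\})$ while some rate $\eta\ge\ln K$ has regret at most 3.

**Corollary 4.3.** *Fix $K$ and $\alpha\ge1$. Suppose a learner satisfies $R_T\le\alpha R_T(\eta)+A(\eta)$ for all $T$, all sequences and all $\eta\in(0,\infty]$.*

1. *For every finite $\eta$,*
$$\max\{A(\eta),A(\infty)\}\ge\frac18\Big\lfloor\frac{\ln K}{160\alpha^2\eta}\Big\rfloor.$$
2. *There is an absolute constant $H_0$ such that, if $K\ge(32\alpha)^2+1$ and $H\ge\max\{H_0,\ln^3K\}$, then*
$$\sup_{\eta\in[\ln K,H]}A(\eta)\ge\frac{\ln\ln K+\ln\ln H}{32}-O(\alpha).$$

The proofs are in Appendices A and B. The rest of the paper shows that these three terms suffice.

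## 5 Formal framework for perturbed leaders

Let $\mathcal A\subset\mathbb R^d$ be a finite action set. Action $a$ loses $\langle a,\ell_t\rangle$, and we assume $|\langle a-a',\ell_t\rangle|\le1$ for all $a,a'\in\mathcal A$. The learner plays a distribution on $\mathcal A$. Regret is measured against $L_t^*=\min_a\langle a,L_t\rangle$.

Follow the Perturbed Leader [Han57, KV05] with scale $h\ge0$ draws a random vector $Z\in\mathbb R^d$ and plays $a_t(h,Z)$, where
$$a_t(h,z)\in\operatorname*{argmin}_{a\in\mathcal A}\,\langle a,L_{t-1}-hz\rangle.$$
Ties go to the largest $\langle a,z\rangle$, and then follow a fixed order. The *width* of the perturbation is $\omega(z)=\max_{a,a'}\langle a-a',z\rangle$. We write $\bar\omega=\mathbb E\,\omega(Z)$ and assume $0<\bar\omega<\infty$.

Hedge is the case where $\mathcal A$ is the standard basis, $Z$ has independent standard Gumbel coordinates and $h=1/\eta$. Then $\mathbb E\,a_t(h,Z)=w^\eta(L_{t-1})$; see, e.g., [ALST14]. In this case $\bar\omega\le3\ln K$. Indeed, $\mathbb E\max_kZ_k\le\ln K+0.58$, and $\mathbb E\max_k(-Z_k)\le\ln\sum_k\mathbb Ee^{-Z_k}=\ln K$.

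### 5.1 The derandomized dual

Fix the loss sequence and the coins $z$. Following [SS25], we call
$$r_t(h,z)=\sum_{i\le t}\langle a_i(h,z),\ell_i\rangle-L_t^*,$$
viewed as a function of $h$, the *derandomized dual*. It is piecewise constant, since $a_i(\cdot,z)$ is read off the lower envelope of finitely many lines. The next lemma is the be-the-leader argument of [KV05], written as an identity.

**Lemma 5.1.** *We have $r_t(h,z)=\sum_{i\le t}c_i(h,z)+m_t(h,z)$, where $c_t(h,z)\in[0,1]$ is known after round $t$, $m_0=0$, and*
$$0\le m_t(h,z)\le h\,\omega(z),\qquad|m_t(h,z)-m_t(h',z)|\le|h-h'|\,\omega(z).$$
*Moreover, $c_t(h,z)=c_t(1,hz)$ for $h>0$.*

*Proof.* Let $\pi(a)=\max_{a'}\langle a'-a,z\rangle\in[0,\omega(z)]$ and $\psi_t(h)=\min_a\{\langle a,L_t\rangle+h\pi(a)\}$. Then $\psi_0=0$ and $\psi_t(0)=L_t^*$. Each $\psi_t$ is nondecreasing and $\omega(z)$-Lipschitz. Define
$$m_t=\psi_t(h)-L_t^*,\qquad c_t=\langle a_t(h,z),\ell_t\rangle-\psi_t(h)+\psi_{t-1}(h).$$
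The identity follows by telescoping. Since $a_t(h,z)$ attains $\psi_{t-1}(h)$,
$$\min_a\langle a,\ell_t\rangle\le\psi_t(h)-\psi_{t-1}(h)\le\langle a_t(h,z),\ell_t\rangle,$$
and so $c_t\in[0,1]$. For $h>0$, both $a_t$ and $\psi_t$ depend on $(h,z)$ only through $hz$. ∎

We call $c_t$ the *charge*. For Gumbel noise, $\mathbb E\,\psi_t(1/\eta)=M^\eta(L_t)$, so the expected charge is $\delta_t(\eta)$.

An online learner needs pieces that are fixed before the losses arrive. We therefore count pieces for a whole class of sequences.

**Definition 1.** Let $\mathcal L$ be a class of loss sequences of length $T$. Consider partitions of $[0,\infty)$ into intervals, possibly single points, such that $a_t(\cdot,z)$ is constant on each interval for all $t\le T$ and all sequences in $\mathcal L$. Let $Q_{\mathcal L}(z)$ be the least size of such a partition, and let $Q_{\mathcal L}=\mathbb E\,Q_{\mathcal L}(Z)$.

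## 6 Regret of online hyperparameter tuning

We state the tuner for any family with the structure of Lemma 5.1. Let $G$ be a countable set of algorithms. Each $g\in G$ has a *position* $x(g)\ge0$ and a *code length* $\lambda(g)$, with $\sum_ge^{-\lambda(g)}\le1$. Its *size* is $s(g)=1+x(g)+\lambda(g)$.

Assume that the regret of $g$ after $t$ rounds is $\sum_{i\le t}c_i(g)+m_t(g)$, where $c_t$ is observed after round $t$ and
$$c_t(g)\in[0,1],\quad m_0=0,\quad0\le m_t(g)\le x(g),\quad|m_t(g)-m_t(g')|\le|x(g)-x(g')|.\tag{3}$$

The tuner has a parameter $\beta$ and works in epochs. Epoch $J$ uses $D=2^J$ and the set $G_J=\{g:s(g)\le D\}$, which has at most $e^D$ elements. These are the leaves of a tree.

For $0\le j\le J$, the nodes of level $j$ are the nonempty sets $\{g\in G_J:x(g)\in[i2^j,(i+1)2^j)\}$ with $i\in\mathbb Z$. The children of a node of level $j\ge1$ are the one or two nodes of level $j-1$ that it contains. The children of a node of level 0 are its elements. The temperatures are
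$$\tau_0=1/\beta,\qquad\tau_j=\sqrt{2^jD}/\beta\quad(1\le j\le J).$$

Given $C\in\mathbb R^{G_J}$, set $\Phi_g=C(g)$ at the leaves. At a node $v$ of level $j$ with children $\mathrm{ch}(v)$, set
$$\Phi_v=-\tau_j\ln\Big(\frac1{|\mathrm{ch}(v)|}\sum_{v'\in\mathrm{ch}(v)}e^{-\Phi_{v'}/\tau_j}\Big),\qquad p(v'\mid v)\propto e^{-\Phi_{v'}/\tau_j}.$$
Let $\Phi(C)$ be the value at the root. Let $p[C]$ be the distribution of the leaf reached from the root under these transition probabilities.

> **Algorithm 1: Tune$(G,\epsilon)$**
>
> Set $\beta=\epsilon/24$. For $J=0,1,2,\dots$ with $G_J\ne\emptyset$:
>
> 1. Set $D=2^J$ and $C=0$.
> 2. While $\min_{g\in G_J}C(g)<D/\beta^2$: in the next round $t$, play the $p[C]$-mixture of the algorithms in $G_J$, and then set $C\leftarrow C+c_t$.

**Theorem 6.1.** *Assume (3), let $\epsilon\in(0,1]$ and put $b=8640$. For all $T$ and all $g\in G$, Algorithm 1 satisfies*
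$$R_T\le(1+\epsilon)\sum_{t\le T}c_t(g)+\frac{b\,s(g)}{\epsilon^2}.$$

*Proof Sketch.* Within an epoch, the regret consists of the expected charges and the cost of moving probability between positions. The charges are at most $1+\beta$ times the increase of $\Phi$. Movement at level $j$ costs at most $2^j/\tau_j$ times that increase, and these ratios sum to $O(\beta)$. The potential $\Phi$ exceeds the smallest total charge by $O(D/\beta)$. This is an $O(\beta)$ fraction of the charge needed to end the epoch. The full proof is in Appendix C. ∎

Running the tuner on one representative of each piece gives an online counterpart of the bound in [SS25]. It needs no smoothness of the noise, and the competing scale may depend on the realized coins.

**Theorem 6.2.** *Suppose $Q_{\mathcal L}<\infty$ and $\epsilon\in(0,1]$. There is a learner such that, on every sequence in $\mathcal L$,*
$$\mathbb ER_T\le\mathbb E\inf_{h\ge0}\Big\{(1+\epsilon)\,r_T(h,Z)+\frac{b\,h\,\omega(Z)}{\epsilon^2}\Big\}+\frac{b\,(2+\ln Q_{\mathcal L})}{\epsilon^2}.$$
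*If all losses $\langle a,\ell_t\rangle$ in $\mathcal L$ are multiples of $1/q$ for some $q\in\mathbb N$, then $Q_{\mathcal L}\le2+qT|\mathcal A|^2$.*

*Proof.* Draw $Z=z$. From each interval $I$ of the partition, choose $g\in I$ with $g\,\omega(z)\le\omega(z)\inf I+1$. Set $x(g)=g\,\omega(z)$ and $\lambda(g)=\ln Q_{\mathcal L}(z)$. Lemma 5.1 gives (3). For $h\in I$ we have
$$\sum_tc_t(g,z)\le r_T(g,z)=r_T(h,z),\qquad s(g)\le2+h\,\omega(z)+\ln Q_{\mathcal L}(z).$$
The first claim follows from Theorem 6.1 and Jensen's inequality.

For the second claim, the comparison of $a$ with $a'$ depends on the past only through $\langle a-a',L_{t-1}\rangle$. This is a multiple of $1/q$ in $[-T,T]$. So the comparison can change only at $h=0$ or at a point $h=k/(q|\langle a-a',z\rangle|)$ with $k\in\{1,\dots,qT\}$. There are at most $1+qT|\mathcal A|^2/2$ such points. They and the complementary open intervals form a valid partition. ∎

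## 7 Tuning the learning rate of Hedge

For real-valued losses the critical points can lie anywhere, so $Q_{\mathcal L}$ is infinite. However, after averaging over the coins, rounding a rate upward increases its charge by only a small factor. A comparison of this kind is used in [KEG14] for $\eta\le1$. We need one that is uniform in $\eta$.

**Lemma 7.1.** *For all $\eta\in(0,\infty)$ and $\gamma\ge1$, we have $\delta_t(\gamma\eta)\le\gamma K^{\gamma-1}\delta_t(\eta)$.*

*Proof.* Fix $L$, and let $w=w^\eta(L)$ and $w'=w^{\gamma\eta}(L)$. By convexity, $\sum_jw_j^\gamma\ge K^{1-\gamma}$. Hence $w'_k=w_k^\gamma/\sum_jw_j^\gamma\le K^{\gamma-1}w_k$, and
$$\operatorname{Var}_{w'}(\ell_t)\le\sum_kw'_k\big(\ell_{t,k}-\langle w,\ell_t\rangle\big)^2\le K^{\gamma-1}\operatorname{Var}_w(\ell_t).$$
Now apply (2). ∎

We can now state the main result. Here and below, $b_\epsilon=O(\epsilon^{-2}\ln(2/\epsilon))$ depends only on $\epsilon$.

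**Theorem 7.2.** *For every $\epsilon\in(0,1]$ there is a deterministic learner, which does not know $T$, such that for all $T$, all loss sequences and all $\eta\in(0,\infty)$,*
$$R_T\le(1+\epsilon)R_T(\eta)+b_\epsilon\Big(\frac{\ln K}{\eta}+\ln\ln(eK)+\ln\ln(e+\eta)\Big).$$
*It also satisfies $R_T\le(1+\epsilon)R_T(\infty)+b_\epsilon$.*

*Proof.* Let $\gamma=1+\epsilon/(4\ln(eK))$. Let $G$ consist of Hedge with the scales $0$ and $h_i=\gamma^{-i}$ for $i\in\mathbb Z$. Set
$$x(h)=h\bar\omega,\qquad\lambda(0)=\ln2,\qquad\lambda(h_i)=\ln4+2\ln(|i|+2).$$
Then $\sum_ge^{-\lambda(g)}\le1$. Averaging Lemma 5.1 over $Z$ gives (3), with $c_t(h_i)=\delta_t(\gamma^i)$. Run Tune$(G,\epsilon/2)$. Theorem 6.1 with the scale $0$ gives the claim for $\eta=\infty$.

For finite $\eta$, choose $i$ with $\eta\le\gamma^i<\gamma\eta$. We have $\gamma K^{\gamma-1}\le e^{\epsilon/4}$ and $M^\eta(L_T)\ge L_T^*$. So Lemma 7.1 and (1) give
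$$\sum_t\delta_t(\gamma^i)\le e^{\epsilon/4}\sum_t\delta_t(\eta)\le e^{\epsilon/4}R_T(\eta).$$
Next, $x(h_i)\le3\ln K/\eta$ and $|i|\le1+8|\ln\eta|\ln(eK)/\epsilon$. Therefore
$$s(h_i)=O\Big(\frac{\ln K}\eta+\ln\frac2\epsilon+\ln\ln(eK)+\ln(1+|\ln\eta|)\Big).$$
The last term is at most $1/\eta$ if $\eta<1$, and is $O(\ln\ln(e+\eta))$ otherwise. Apply Theorem 6.1, and use $(1+\epsilon/2)e^{\epsilon/4}\le1+\epsilon$ and $\ln\ln(eK)\ge1/2$. ∎

**Comparison with LLR.** Take $\epsilon=1$. For $\eta\le1$, the theorem gives $R_T\le2R_T(\eta)+b'\ln K/\eta$ with an absolute constant $b'$. Whenever $R_T>0$, it follows that
$$R_T\le3R_T(\eta)\qquad\text{for all }\eta\in[\,3b'\ln K/R_T,\ 1\,].$$
This has the form of the LLR guarantee, whose lower endpoint is $\ln K$ divided by a mixability gap that the algorithm has accumulated. The factor is now 3. Choosing $\eta\asymp\sqrt{\ln K/T}$ in the theorem also recovers the worst-case bound $O(\sqrt{T\ln K})$.

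**Categorical losses.** Suppose all losses are multiples of $1/q$. Any rate $\eta\ge q\ln(KT)$ puts weight at most $1/T$ outside the leaders, so $R_T(\infty)\le R_T(\eta)+1$. The term $\ln\ln(e+\eta)$ can therefore be capped at $\ln\ln(e+q\ln(KT))$.

**Running time.** Suppose $T$ is known and only rates up to $H\ge1$, together with $\infty$, are of interest. The bound is trivial for $\eta<1/T$, so $N=O(\epsilon^{-1}\ln K\ln(2HT))$ grid points suffice. Computing all mixability gaps takes $O(KN)$ operations per round.

The derandomized dual is cheaper. Draw $z$ once and run the tuner on the charges $c_t(\cdot,z)$, with $x(h)=h\,\omega(z)$. Theorem 6.1 holds for each $z$, so the same bound holds in expectation on every fixed sequence. The slopes of the $K$ lines are sorted once, after which the critical points of each round can be found in $O(K)$ operations. One round then takes $O(K+N\log(2T))$ operations.

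## 8 Tuning the noise scale of Follow the Perturbed Leader

For other noise distributions there is generally no closed form for the weights, and we work directly with fixed coins. Call a density $f$ on $\mathbb R^d$ *radially nonincreasing* if $f(\gamma z)\le f(z)$ for all $z$ and all $\gamma\ge1$. Examples are the uniform density on $[0,1]^d$, products of exponential densities and centered Gaussians.

**Theorem 8.1.** *Suppose $Z$ has a radially nonincreasing density, and let $\epsilon\in(0,1]$. There is a learner such that for all $T$, all fixed loss sequences and all $h>0$,*
$$\mathbb ER_T\le(1+\epsilon)\,\mathbb E\,r_T(h,Z)+b_\epsilon\Big(h\bar\omega+\ln(2d)+\ln\ln\big(e+\tfrac1{h\bar\omega}\big)\Big).$$

*Proof.* Let $\gamma=e^{\epsilon/(4d)}$ and $h_i=\gamma^{-i}/\bar\omega$ for $i\in\mathbb Z$. Use the code lengths of Theorem 7.2. Draw $Z=z$ and run the tuner with parameter $\epsilon/2$, charges $c_t(h_i,z)$ and positions $h_i\omega(z)$.

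Choose $i$ with $h/\gamma<h_i\le h$. At any point $y$, the density of $h_iZ$ satisfies
$$h_i^{-d}f(y/h_i)\le\gamma^dh^{-d}f(y/h),$$
so it is at most $e^{\epsilon/4}$ times the density of $hZ$. By Lemma 5.1, the total charge is a nonnegative function of the scaled perturbation. Hence
$$\mathbb E\sum_tc_t(h_i,Z)\le e^{\epsilon/4}\,\mathbb E\sum_tc_t(h,Z)\le e^{\epsilon/4}\,\mathbb E\,r_T(h,Z).$$
Also $\mathbb E\,h_i\omega(Z)\le h\bar\omega$ and $|i|\le1+4d|\ln(h\bar\omega)|/\epsilon$. Take expectations in Theorem 6.1 and simplify as in Theorem 7.2. ∎

## 9 Conclusion, Limitations and Future Work

A universal Hedge algorithm does not exist in the purely multiplicative sense. It does exist, with factor $1+\epsilon$, once one allows the additive terms $\ln K/\eta$, $\ln\ln K$ and $\ln\ln\eta$. Each of these terms is needed.

The lower bound for the two iterated logarithms requires $K$ to be large relative to the allowed factor. We have not optimized the constants or the dependence on $\epsilon$, and we report no experiments. Our tuner observes the charge of every rate, so it relies on full information. It would be interesting to know what can be achieved under bandit feedback.

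## References

- [ALST14] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- [BB00] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.
- [BBY24] S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. *COLT*, 2024.
- [BDW18] M.-F. Balcan, T. Dick and C. White. Data-driven clustering via parameterized Lloyd's families. *NeurIPS*, 2018.
- [CK17] V. Cohen-Addad and V. Kanade. Online optimization of smoothed piecewise constant functions. *AISTATS*, 2017.
- [CL19] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.
- [CMS07] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- [EKMW08] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.
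- [FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.
- [GG15] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- [GR17] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.
- [Han57] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3, 1957.
- [KE15] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- [KEG14] W. M. Koolen, T. van Erven and P. D. Grünwald. Learning the learning rate for prediction with expert advice. *NeurIPS*, 2014.
- [KLM17] T. Koren, R. Livni and Y. Mansour. Bandits with movement costs and adaptive pricing. *COLT*, 2017.
- [KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71, 2005.
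- [MMRZ22] M. Martin, P. Mertikopoulos, T. Rahier and H. Zenati. Nested bandits. *ICML*, 2022.
- [REGK14] S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.
- [SNL14] A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- [SS25] D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.

## Appendix A. Proof of Theorem 4.1

Both lower bounds repeatedly bring the experts back to a tie. The following adversary stops the learner from recovering its losses by anticipating this.

Fix $u\in(0,1]$ and integers $n,Y\ge1$. In *state 0*, all cumulative losses are equal. In *state* $y\in\{1,\dots,Y\}$, the experts form two nonempty blocks, front and back. Cumulative losses are equal within each block, and the back block trails by $uy$.

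- In state 0 the adversary plays an *opening*, specified separately for each theorem. An opening takes at most two rounds, leads to state 1, and raises the learner's regret by at least $3u/8$.
- In state $y$ with $1\le y<Y$ it plays a *step*. Let $w$ be the learner's weight on the back block, and let $\theta(y)=(1-y/Y)/4$. If $w\ge\theta(y)$, the back block loses $u$ and the state becomes $y+1$. Otherwise the front block loses $u$ and the state becomes $y-1$. In both cases the other block loses 0.

The adversary halts as soon as one of the following occurs:

- (a) the state is $Y$, or $Y^2$ steps have been played in total;
- (b) the state returns to 0 for the $n$-th time.

All later losses are zero. There are at most $n$ openings and at most $Y^2+2n$ rounds before it halts.

**Lemma A.1.** *Let $S$ be the number of steps. In case (a), $R_T\ge uY/8$. In case (b), $R_T\ge un/8+uS/(8Y)$.*

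*Proof.* Let $\Psi(y)=y/4-y^2/(8Y)$. Then
$$\Psi(y\pm1)-\Psi(y)=\pm\theta(y)-\frac1{8Y}.$$
A step to $y+1$ changes the regret by $uw\ge u\theta(y)$. A step to $y-1$ changes it by $u(1-w)-u\ge-u\theta(y)$. So each step raises $R_t-u\Psi(y)$ by at least $u/(8Y)$. Each opening raises it by at least $3u/8-u\Psi(1)\ge u/8$. The claims follow because $\Psi\ge0$ on $[0,Y]$ and $\Psi(Y)=Y/8$. ∎

*Proof of Theorem 4.1.* Take $u=1$. In an opening, the front block is a single expert on which the learner puts the least weight. That expert loses 0 and all others lose 1. This raises the learner's regret by at least $1/2$.

Follow the Leader gains regret at most 1 in an opening and none in a step, so $R_T(\infty)\le n$. In case (a), this gives
$$R_T\ge Y/8\ge\alpha R_T(\infty)+n/8.$$

In case (b), all experts end in a tie, so $R_T(\eta)=\sum_t\delta_t(\eta)$ by (1). The front expert never leads by more than $Y$. Its weight in (2) is therefore at most $e^{\eta Y}/(K-1)$, and the same quantity bounds the variance. Using $\eta Y\le\ln K/(16\alpha)$ and $\sqrt K\ln K\le2(K-1)$, we get
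$$\delta_t(\eta)\le\frac{\eta e^{\eta Y}}{2(K-1)}\le\frac{\sqrt K\ln K}{32\alpha Y(K-1)}\le\frac1{16\alpha Y}.$$
Every opening is followed by a step, so there are $S+n\le2S$ nonzero rounds. Thus $\alpha R_T(\eta)\le S/(8Y)$, and Lemma A.1 gives $R_T\ge\alpha R_T(\eta)+n/8$. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Use the adversary of Appendix A with $u=1/2$ and $Y=n$. The two blocks are always $\{1\}$ and $B=\{2,\dots,K\}$. The adversary keeps a list of consecutive rates $\eta_i=\eta_0\gamma^i$, initially those with $0\le i<2^n$. Each opening halves the list, so some rate survives to the end.

*First round of an opening.* Let $\eta_i$ be the largest rate in the lower half of the list, and put
$$\xi=\frac{(1-\rho)\ln(K-1)}{\eta_i}=\frac{(1+\rho)\ln(K-1)}{\eta_{i+1}}\le\frac1{16n^2}.$$
The experts in $B$ lose $\xi$ and expert 1 loses 0. The regret of any algorithm rises by an amount in $[0,\xi]$.

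This places a critical point between the two halves of the list. In the next round, the weights of Hedge on $B$ and on expert 1 are in the ratio $(K-1)e^{-\eta\xi}$. The ratio is at least $\kappa$ on the lower half and at most $1/\kappa$ on the upper half.

*Second round of an opening.* If the learner puts weight at least $1/2$ on $B$, then $B$ loses $1/2-\xi$, expert 1 loses 0, and the upper half is kept. Otherwise expert 1 loses $1/2+\xi$, $B$ loses 0, and the lower half is kept. In the second case $L^*$ rises by $\xi$.

In both cases the state becomes 1, and the learner's regret rises by at least $1/4-\xi/2\ge3u/8$. So the opening is valid, and Lemma A.1 gives $R_T\ge n/16$.

*Regret of a surviving rate $\eta$.* The first rounds of the openings contribute at most $1/16$ in total. In each second round, Hedge has weight at most $1/\kappa$ on the block that loses. These rounds contribute at most $n/\kappa$.

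In a step, the regret of Hedge rises by at most half its weight on the back block. That weight is at most $Ke^{-\eta/2}\le K^{1-8n^2}\le1/n^2$. There are at most $n^2$ steps, so they contribute at most $1/2$. Hence $R_T(\eta)\le n/\kappa+1$. ∎

*Proof of Corollary 4.3.* The all-zero sequence shows that $A\ge0$. So in both parts we may assume that the integer $n$ chosen below is positive.

For part 1, take $n=\lfloor\ln K/(160\alpha^2\eta)\rfloor$. Then $Y\le10\alpha n$, and Theorem 4.1 applies.

For part 2, apply Theorem 4.2 with $\kappa=32\alpha$ and
$$n=\Big\lfloor\log_2\frac{\ln(K-1)\,\ln H}{8\ln\kappa}\Big\rfloor.$$
Here $\rho\le1/2$, so $\ln\gamma\le4\rho$ and $\gamma^{2^n}\le\sqrt H$. Since $\ln K\le H^{1/3}$, we have $n\le\log_2H$. Thus $\eta_0\le16H^{1/3}\log_2^2H\le\sqrt H$ once $H\ge H_0$. The rate given by the theorem therefore lies in $[\ln K,H]$, and it satisfies
$$A(\eta)\ge\frac n{16}-\alpha\Big(\frac n\kappa+1\Big)=\frac n{32}-\alpha\ge\frac{\ln\ln K+\ln\ln H}{32}-O(\alpha).\qquad∎$$

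## Appendix C. Proof of Theorem 6.1

Fix an epoch $J$. We use $\beta\le1/24$ and $\sum_{j=1}^J\sqrt{2^j/D}\le3.5$.

**The potential.** Clearly $\Phi(0)=0$. For any child $v'$ of a node $v$ of level $j$, we have $\Phi_v\le\Phi_{v'}+\tau_j\ln|\mathrm{ch}(v)|$. Following the path to the best leaf gives
$$\Phi(C)\le\min_gC(g)+\tau_0D+\ln2\sum_{j=1}^J\tau_j\le\min_gC(g)+4D/\beta.\tag{4}$$

**One round.** Fix $C$ and $c\in[0,1]^{G_J}$. Let $p^\sigma=p[C+\sigma c]$ for $\sigma\in[0,1]$. For a function $f$ on $G_J$, let $\bar f_v$ be its mean under $p^\sigma$ conditioned on the node or leaf $v$.

By induction on the level, $\frac d{d\sigma}\Phi_v=\bar c_v$. In particular,
$$\Delta:=\Phi(C+c)-\Phi(C)=\int_0^1\langle p^\sigma,c\rangle\,d\sigma\ge0.$$
Let $g=v_{-1},v_0,\dots,v_J$ be the path from a leaf to the root. Since $\ln p(v_{j-1}\mid v_j)=(\Phi_{v_j}-\Phi_{v_{j-1}})/\tau_j-\ln|\mathrm{ch}(v_j)|$, we have
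$$\frac d{d\sigma}\ln p^\sigma(g)=\sum_{j=0}^J\frac{\bar c_{v_j}-\bar c_{v_{j-1}}}{\tau_j}.\tag{5}$$

The temperatures increase with $j$, so every $\bar c_{v_j}$ with $j\ge0$ has a nonnegative total coefficient in (5). The derivative is therefore at least $-c(g)/\tau_0\ge-\beta$. Hence $p^\sigma\ge e^{-\beta\sigma}p^0$. Since $\int_0^1e^{-\beta\sigma}d\sigma\ge1/(1+\beta)$, we obtain
$$\langle p^0,c\rangle\le(1+\beta)\Delta.\tag{6}$$

Now let $f$ satisfy $|f(g)-f(g')|\le|x(g)-x(g')|$. Multiply (5) by $p^\sigma(g)f(g)$ and sum over $g$:
$$\frac d{d\sigma}\langle p^\sigma,f\rangle=\sum_{j=0}^J\frac1{\tau_j}\sum_{v\text{ of level }j}p^\sigma(v)\sum_{v'\in\mathrm{ch}(v)}p^\sigma(v'\mid v)\,\bar f_{v'}\,(\bar c_v-\bar c_{v'}).$$
The innermost sum equals $\sum_{v'}p^\sigma(v'\mid v)(\bar f_v-\bar f_{v'})\,\bar c_{v'}$. Its absolute value is at most $2^j\bar c_v$, because $f$ varies by at most $2^j$ on $v$ and $c\ge0$. Also $\sum_{j=0}^J2^j/\tau_j\le5\beta$. So the derivative is at most $5\beta\langle p^\sigma,c\rangle$ in absolute value, and integrating gives
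$$|\langle p^1-p^0,f\rangle|\le5\beta\Delta.\tag{7}$$

**One epoch.** Let $t_1,\dots,t_2$ be the rounds of epoch $J$ up to time $T$. Let $p_t$ be the mixture played in round $t$, and put $C^J=\sum_{t=t_1}^{t_2}c_t$. The regret accumulated in the epoch is $R^J=\sum_{t=t_1}^{t_2}\langle p_t,c_t+m_t-m_{t-1}\rangle$. Summation by parts gives
$$R^J=\sum_{t=t_1}^{t_2}\langle p_t,c_t\rangle+\sum_{t=t_1}^{t_2-1}\langle p_t-p_{t+1},m_t\rangle+\langle p_{t_2},m_{t_2}\rangle-\langle p_{t_1},m_{t_1-1}\rangle.$$
Apply (6) to the first sum and (7), with $f=m_t$, to the second. By (3), $0\le m_t\le D$ on $G_J$. Together with (4), this yields
$$R^J\le(1+6\beta)\Phi(C^J)+D\le(1+6\beta)\min_{g'\in G_J}C^J(g')+\frac{9\cdot2^J}\beta.\tag{8}$$

**All epochs.** Fix $g$, and let $J^*\ge0$ be the least index with $g\in G_{J^*}$. Then $2^{J^*}\le2s(g)$.

By the stopping rule, $\min_{g'}C^J(g')\le2^J/\beta^2+1$ in every epoch. So (8) gives $R^J\le6\cdot2^J/\beta^2$. The epochs with $J<J^*$ therefore contribute at most $6\cdot2^{J^*}/\beta^2$.

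For $J\ge J^*$, the minimum in (8) is at most $C^J(g)$. If an epoch $J>J^*$ has begun, then epoch $J-1$ was completed and contained $g$. Thus $C^{J-1}(g)\ge2^{J-1}/\beta^2$, which gives $9\cdot2^J/\beta\le18\beta\,C^{J-1}(g)$. For $J=J^*$, the last term of (8) is at most $1.5\cdot2^{J^*}/\beta^2$.

Summing over all epochs,
$$R_T\le(1+24\beta)\sum_{t\le T}c_t(g)+\frac{15\,s(g)}{\beta^2}.$$
Substituting $\beta=\epsilon/24$ completes the proof. ∎
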